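\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conj}{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Subpolynomial Bound for the Quantum Kippenhahn Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A_1,\dots,A_g$ be hermitian matrices which generate $M_d(\C)$. By the Quantum Kippenhahn Theorem of Klep and Vol\v ci\v c, $\sum X_i\otimes A_i$ has a simple eigenvalue for some hermitian $X_i$. The known proofs give a bound on the size of the $X_i$ which is exponential in $d$. Lawrence showed that size $2$ suffices for one family of pairs, and asked whether size $d$, or even size $2$, suffices in general. We prove that size $\exp\big(O((\log d)^{2/3}(\log\log d)^{1/3})\big)=d^{o(1)}$ suffices for every such tuple. We also construct pairs which need size at least $(2-o(1))\log_2 d$, so that no fixed size is enough. For Lawrence's family we show that almost every quantisation of size $2$ has only simple eigenvalues.
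\end{abstract}

\section{Introduction}\label{sec_intro}

The feasible region of a semidefinite program is cut out by a linear matrix inequality, and its boundary lies on a determinantal hypersurface. A boundary point is a smooth zero of the determinant exactly when the kernel there is one-dimensional. It is therefore natural to ask which linear families of hermitian matrices contain a member with a simple eigenvalue.

\begin{defn}[Irreducible pencil]
A \emph{pencil of order $d$} is an expression $L(x)=x_1A_1+\dots+x_gA_g$ with hermitian $d\times d$ coefficients. It is \emph{irreducible} if the $A_i$ generate $M_d(\C)$. For $d\ge2$ this means that they have no common invariant subspace other than $0$ and $\C^d$.
\end{defn}

A doubled pencil $L\oplus L$ never has a simple eigenvalue. Kippenhahn expected that persistent multiplicities always come from a direct sum.

\begin{conj}[Kippenhahn \cite{kip}]
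If $H$ and $K$ are hermitian and $\det(tI-xH-yK)$ has a repeated factor, then $xH+yK$ is not irreducible.
\end{conj}

Shapiro \cite{shapiro} confirmed this up to order $5$. Laffey \cite{laffey} refuted it with a pair of order $8$, and Li, Spitkovsky and Shukla \cite{lss} found counterexamples of order $6$. Lawrence \cite{burnside,lawrence} constructed families of every even order from $8$ upwards. More recently, Stessin \cite{stessin} and Stessin and Yang \cite{sy} have studied conditions under which a repeated factor does give a decomposition.

The conjecture can be repaired by \emph{quantisation}. For a tuple $X$ of $n\times n$ matrices put
\[
L(X)=X_1\otimes A_1+\dots+X_g\otimes A_g ,
\]
and call $n$ the \emph{size} of $X$.

\begin{theorem}[Quantum Kippenhahn Theorem {\cite[Corollary 5.7]{kv}}]
If $L$ is irreducible, then $L(X)$ has a simple non-zero eigenvalue for some hermitian tuple $X$.
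\end{theorem}

Write $\nu(L)$ for the least size of such a tuple. The argument of \cite{kv} bounds $\nu(L)$ exponentially in $d$. Helton, Klep and Vol\v ci\v c \cite{hkv} proved that $\det(I-L(X))$ is an irreducible polynomial at all large sizes, again with an exponential bound \cite[Remark 3.5]{hkv}; see also Kriel \cite{kriel}.

The main theorem of Lawrence \cite{lawrence} concerns one family of counterexamples, depending on a real parameter $b\ne0$. It exhibits a quantisation of size $2$ with at least six simple eigenvalues for almost every $b$. That paper closes by suggesting the bound $\nu(L)\le d$ and asking whether $\nu(L)\le2$ always holds. It also conjectures that an irreducible pair whose determinant is still a square at size $2$ has order at least $10$.

The bound $\nu(L)\le d$ can be read off from the Perron--Frobenius theorem of Evans and H\o egh-Krohn \cite{eh}. Indeed, $\sum A_i^T\otimes A_i$ represents the irreducible positive map $T\mapsto\sum A_iTA_i$, whose spectral radius is a simple eigenvalue. The real question is thus how far below $d$ one can go.

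\subsection{Main results}

Our main theorem applies to all irreducible pencils, and its bound grows more slowly than any positive power of $d$.

\begin{theorem}[Subpolynomial quantisation]\label{thm_main}
There is an absolute constant $c$ with the following property. Let $L$ be an irreducible pencil of order $d\ge3$, in any number of variables, and let
\[
n\ \ge\ \exp\big(c\,(\log d)^{2/3}(\log\log d)^{1/3}\big).
\]
Then $L(X)$ has at least $n$ simple non-zero eigenvalues for almost every hermitian tuple $X$ of size $n$. In particular $\nu(L)\le d^{o(1)}$.
\end{theorem}

Some growth with $d$ is unavoidable, even in two variables. The next result answers Lawrence's question in the negative and disproves the conjecture about order $10$.

\begin{theorem}[No fixed size suffices]\label{thm_lower}
\begin{enumerate}
\item For each $q\ge3$ there is an irreducible pencil $L=xH+yK$ of order $d=q2^q$ such that all eigenvalues of $X\otimes H+Y\otimes K$ have even multiplicity whenever $X$ and $Y$ are hermitian of size at most $2q-4$. Hence $\nu(L)\ge 2\log_2d-2\log_2\log_2d-3$.
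\item There is an irreducible pencil $xH+yK$ of order $8$ for which $\det(I+X\otimes H+Y\otimes K)$ is the square of a polynomial at size $2$.
\end{enumerate}
\end{theorem}

For Lawrence's family, size $2$ splits the whole spectrum. This follows from a general criterion.

\begin{theorem}[Splitting double eigenvalues]\label{thm_two}
Let $xH+yK$ be irreducible, where $K$ is invertible and has no eigenvalue of multiplicity greater than $2$. Let $H_{ij}$ be the blocks of $H$ with respect to the eigenspaces of $K$, and suppose that $H_{ij}H_{ij}^*$ is not scalar for some $i\ne j$. Then all eigenvalues of $X\otimes H+Y\otimes K$ are simple for almost all hermitian $X,Y$ of size $2$.
\end{theorem}

\subsection{Quantisation through resolvents}

Theorem \ref{thm_main} will be deduced from a statement about the resolvent of $L$.

\begin{theorem}[Non-vanishing of the resolvent]\label{thm_resolvent}
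Let $L$ be irreducible of order $d\ge3$. There is an $N\le\exp\big(O((\log d)^{2/3}(\log\log d)^{1/3})\big)$, with an absolute implied constant, such that for all non-zero $v,w\in\C^d$ the function
\[
X\longmapsto (I\otimes w^*)(I-L(X))^{-1}(I\otimes v)
\]
does not vanish identically on tuples of size $N$.
\end{theorem}

For nilpotent instead of hermitian coefficients, the corresponding problem is the identity testing of algebraic branching programs. There Bogdanov and Wee \cite{bw} conjectured that logarithmic size suffices, and Lu \cite{lu} gives explicit evaluations of polynomial size. Our proof needs the spectral theorem and does not apply in that setting.

The proof has two parts. First we find many matrices which have low rank on a suitable subspace and which arise from resolvents of moderate size. For this we pass to a scale at which two growth functions are tame, a device familiar from Gromov's theorem on polynomial growth \cite{gromov}. Second, we show that a long product of such matrices can be reached by a resolvent which is not much larger than the one needed for a single factor. The point is that a generic resolvent can be reused many times along the product. This part combines a halving recursion in the style of Forbes and Shpilka \cite{fs}, a rank argument in the style of Nisan \cite{nisan}, and Amitsur's theorem on generic matrices, which is applied to ranks of pencils in \cite{dm,hkv}.

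Theorem \ref{thm_lower} is proved in Section \ref{sec_counter}, Theorems \ref{thm_resolvent} and \ref{thm_main} in Section \ref{sec_quant}, and Theorem \ref{thm_two} in Section \ref{sec_known}.

\section{Counterexamples which survive quantisation}\label{sec_counter}

We use Clifford algebras, whose connection with powers of determinants is known from the work of Netzer and Thom \cite{nt}.

\subsection{The family and the algebra it generates}

Put $k=2q-1$ and $s=2^{q-1}$. Let $\gamma_1,\dots,\gamma_k$ be anticommuting hermitian involutions which generate $M_s(\C)$, and write $\gamma(v)=\sum v_j\gamma_j$ for $v\in\mathbb R^k$. The matrices $C_j=2I+\gamma_j$ are invertible, and $C_j^2=5I+4\gamma_j$. With blocks numbered $0,\dots,k$, define
\[
H=\diag(0,I,2I,\dots,kI),\qquad
K=\begin{pmatrix}0&C_1&\cdots&C_k\\ C_1&0&\cdots&0\\ \vdots&\vdots&&\vdots\\ C_k&0&\cdots&0\end{pmatrix}.
\]
The order is $(k+1)s=q2^q$.

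A subspace invariant under $H$ is the direct sum of its components $V_0,\dots,V_k$ in the blocks. If it is also invariant under $K$, then $C_jV_0\subseteq V_j$ and $C_jV_j\subseteq V_0$. So the $V_j$ have equal dimensions and $V_0$ is invariant under every $\gamma_j$. Hence the pencil is irreducible.

\subsection{The multiplicities}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
(1) Let $n\le k-3$. We may take $X=\diag(x_1,\dots,x_n)$. Write a vector through its components $\psi_{aj}\in\C^s$, where $1\le a\le n$ and $0\le j\le k$, and put $\theta_a=\sum_bY_{ab}\psi_{b0}$. The eigenvalue equations for a real number $\lambda$ are
\[
\lambda\psi_{a0}=\sum_bY_{ab}\sum_{j\ge1}C_j\psi_{bj},\qquad (\lambda-jx_a)\psi_{aj}=C_j\theta_a\quad(j\ge1).
\]
Let $S$ be the set of pairs $(a,j)$ with $j\ge1$ and $\lambda=jx_a$. Define $v_a\in\mathbb R^k$ by $v_{aj}=0$ on $S$ and $v_{aj}=(\lambda-jx_a)^{-1}$ otherwise. Eliminate the $\psi_{aj}$ with $j\ge1$ and $(a,j)\notin S$, and put $\phi_{aj}=C_j\psi_{aj}$ on $S$. The eigenspace is then isomorphic to the solution space of
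\[
\theta_a=0\ \ \big((a,j)\in S\big),\qquad
\lambda\psi_{a0}=\sum_bY_{ab}\Big(\big(5\textstyle\sum_jv_{bj}+4\gamma(v_b)\big)\theta_b+\sum_{j:(b,j)\in S}\phi_{bj}\Big).
\]
Every coefficient of this system is a linear combination of $I,\gamma(v_1),\dots,\gamma(v_n)$.

Choose orthonormal $w_1,w_2,w_3\in\mathbb R^k$ orthogonal to all the $v_a$. The invertible matrices $\gamma(w_1)\gamma(w_2)$ and $\gamma(w_2)\gamma(w_3)$ commute with the coefficients, so they act on the solution space. They anticommute with each other, and taking determinants shows that this space has even dimension. Thus $\nu(L)\ge2q-3$. Finally $q\ge\log_2d-\log_2\log_2d$.

(2) Let $\mathbf i=\left(\begin{smallmatrix}i&0\\0&-i\end{smallmatrix}\right)$ and $\mathbf j=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and put
\[
H=\diag(I,2I,3I,4I),\qquad
K=\begin{pmatrix}0&I&I&I\\ I&0&\mathbf i&\mathbf j\\ I&-\mathbf i&0&0\\ I&-\mathbf j&0&0\end{pmatrix}.
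\]
An invariant subspace has four equal components, and these are invariant under $\mathbf i$ and $\mathbf j$. So the pencil is irreducible.

Any two hermitian matrices of size $2$ can be made real by a common unitary conjugation. Then $X\otimes H+Y\otimes K$ commutes with the antilinear map which acts on every block by $z\mapsto\mathbf j\bar z$. This map has square $-I$, so all eigenspaces have even dimension; this is Kramers' degeneracy. Hermitian pairs are Zariski dense among all pairs. Hence every irreducible factor of $\det(tI+X\otimes H+Y\otimes K)$ has even multiplicity, and we set $t=1$.
\end{proof}

\section{Quantisation of an arbitrary irreducible pencil}\label{sec_quant}

Throughout this section $L$ is irreducible of order $d\ge3$, and $\ell=\lceil\log_2d\rceil$. Projections are orthogonal. We use two classical results.

\begin{lemma}[First-order perturbation {\cite[Chapter II]{kato}}]\label{lem_pert}
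Let $T$ and $S$ be hermitian. Let $P$ be an eigenprojection of $T$ with eigenvalue $\lambda$, and let $E\le P$ be an eigenprojection of the compression of $S$ to $\ran P$, with eigenvalue $\sigma$. For small $\eps>0$ there is a spectral projection $E(\eps)$ of $T+\eps S$ which tends to $E$, and whose eigenvalues are $\lambda+\eps\sigma+O(\eps^2)$. Different pairs $(P,E)$ give mutually orthogonal projections $E(\eps)$.
\end{lemma}

\begin{theorem}[Amitsur \cite{amitsur}, Procesi \cite{procesi}; see {\cite[Chapter 14]{saltman}}]\label{thm_ap}
Let $p\ge2$. The rational maps $M_n(\C)^p\dashrightarrow M_n(\C)$ which are equivariant under simultaneous conjugation form a division algebra under pointwise operations.
\end{theorem}

\subsection{Blocks of resolvents}

\begin{defn}
Let $\cL_n$ be the space of matrices $X_0\otimes I+\sum X_i\otimes A_i$ with arbitrary $X_0,\dots,X_g\in M_n(\C)$. For invertible $Z\in\cL_n$, let $\cR(Z)\subseteq M_d(\C)$ be the span of the $d\times d$ blocks of $Z^{-1}$. Let $\cG_n$ be the Euclidean closure of the set of matrices
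\begin{equation}\label{eq_G}
(\xi^T\otimes I)\,Z^{-1}(\eta\otimes I),\qquad Z\in\cL_n\text{ invertible},\quad \xi,\eta\in\C^n,
\end{equation}
and let $\cB_n$ be the linear span of $\cG_n$.
\end{defn}

The following rules are the usual operations on realisations of rational series \cite{br}.

\begin{lemma}\label{lem_rules}
\begin{enumerate}
\item $I\in\cG_1$ and $\cG_n\subseteq\cG_{n+1}$. Each $\cG_n$ is closed under scalar multiples and adjoints.
\item If $G\in\cG_m$ and $G'\in\cG_n$, then $G+G'$ and $GG'$ lie in $\cG_{m+n}$. Hence $\cB_m\cB_n\subseteq\cB_{m+n}$.
\item If $G\in\cG_n$ is invertible, then $G^{-1}\in\cG_{n+1}$. Each $A_i$ lies in $\cG_2$.
\item If $T\in\cG_n$ is hermitian, then its eigenprojections lie in $\cG_{n+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is immediate. In parts 2 and 3 we may assume by continuity that $G$ and $G'$ have the form \eqref{eq_G}. The sum comes from $Z\oplus Z'$. The product and the inverse come respectively from the upper right corner and the upper left corner of
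\[
\begin{pmatrix}Z&-\eta\xi'^{\,T}\otimes I\\0&Z'\end{pmatrix}^{-1}
\qquad\text{and}\qquad
\begin{pmatrix}0&-\xi^T\otimes I\\ \eta\otimes I&Z\end{pmatrix}^{-1}.
\]
For small $\eps\neq0$ we have $(A_i+\eps I)^{-1}\in\cG_1$, so $A_i\in\cG_2$. Finally, the eigenprojection of $T$ for the eigenvalue $\lambda$ is $\lim_{\eps\to0}\eps(T+(\eps-\lambda)I)^{-1}$.
\end{proof}

Our aim is to show that $\cB_Nv=\C^d$ for all $v\ne0$, with $N$ small.

\subsection{Matrices of low rank}

For a projection $P$, a hermitian matrix $S$ and a subspace $U$, let $e_P(S,U)$ be the number of eigenprojections $E\le P$ of the compression of $S$ to $\ran P$ for which $EU\ne0$. This number is positive exactly when $PU\ne0$. We need two further properties.

First, $e_P(S,U)\ge\mu$ if and only if the restrictions to $U$ of $P,PSP,\dots,(PSP)^{\mu-1}$ are linearly independent. This is the non-vanishing of a Gram determinant.

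Second, Lemma \ref{lem_pert} gives, for small $\eps>0$,
\begin{equation}\label{eq_refine}
e_P(T+\eps S,U)\ \ge\ \sum_E e_E(S,U),
\end{equation}
where $E$ runs over the eigenprojections of the compression of $T$ to $\ran P$.

For $u\ne0$ define two growth functions,
\[
\beta(u,m)=\dim\cB_mu,\qquad \rho(u,m)=\max\{e_I(T,\cB_mu):\ T=T^*\in\cG_m\}.
\]
Both lie between $1$ and $d$. If $0\ne v\in\cB_{m/2}u$ and $m'\le m/2$, then $\cB_{m'}v\subseteq\cB_mu$, and so
\begin{equation}\label{eq_mono}
\beta(v,m')\le\beta(u,m),\qquad\rho(v,m')\le\rho(u,m).
\end{equation}

Fix powers of two $\kappa=2^a\ge16$, $\mu=2^x\ge2$ and $D=2^y\ge2$. Their values will be chosen in Section \ref{sub_proofs}.

\begin{defn}[Stable pair]
Let $u\ne0$, and let $m\ge4\kappa\mu$ be a power of two. Put $n=m/\kappa$ and $k=n/(4\mu)$. The pair $(u,m)$ is \emph{stable} if every non-zero $v\in\cB_{m/2}u$ satisfies
\begin{equation}\label{eq_stable}
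\rho(u,m)<\mu\,\rho(v,n)\qquad\text{and}\qquad\beta(u,m)<D\,\beta(v,k).
\end{equation}
\end{defn}

\begin{lemma}\label{lem_stable}
Put $m_*=4\kappa\mu D^6$ and $m_0=m_*\,\kappa^{\lfloor\ell/x\rfloor}(4\kappa\mu)^{\lfloor\ell/y\rfloor}$. There is a stable pair $(u,m)$ with $m_*\le m\le m_0$.
\end{lemma}

\begin{proof}
Begin with any $u\ne0$ and with $m=m_0$. If the first inequality in \eqref{eq_stable} fails for some $v$, replace $(u,m)$ by $(v,n)$. Otherwise, if the second fails, replace it by $(v,k)$. By \eqref{eq_mono}, neither growth function increases. A step of the first kind divides $\rho$ by at least $\mu$, so there are at most $\ell/x$ such steps. Likewise there are at most $\ell/y$ steps of the second kind. The process therefore stops, and $m$ never falls below $m_*$.
\end{proof}

\begin{prop}\label{prop_lowrank}
Let $(u,m)$ be stable, and let $n=m/\kappa$. For every non-zero $v\in\cB_{m/8}u$ there is a hermitian $\Pi\in\cG_{6n}$ such that
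\[
\Pi v\ne0\qquad\text{and}\qquad\dim\Pi\cB_{m/8}u\le D .
\]
\end{prop}

\begin{proof}
Put $U=\cB_{m/4}u$, which contains $\cB_nv$, and abbreviate $e_P(S,U)$ to $e_P(S)$.

\emph{Step 1: a projection which splits into few pieces.} Choose a hermitian $T\in\cG_n$ with $\rho(v,n)$ eigenprojections $P$ satisfying $P\cB_nv\ne0$. We claim that one of these $P$ has
\begin{equation}\label{eq_few}
e_P(S)<\mu\quad\text{for all hermitian }S\in\cG_n .
\end{equation}
Suppose not. Take $S=G+G^*$ with $G$ as in \eqref{eq_G}; every hermitian element of $\cG_n$ is a limit of such matrices. For each of our projections $P$, the Gram determinant which expresses $e_P(S)\ge\mu$ is then a non-zero rational function of the real and imaginary parts of $(Z,\xi,\eta)$. Hence one hermitian $S\in\cG_{2n}$ has $e_P(S)\ge\mu$ for all these $P$ at once. Since $T+\eps S\in\cG_{3n}\subseteq\cG_m$, inequality \eqref{eq_refine} gives $\rho(u,m)\ge\mu\rho(v,n)$. This contradicts stability. Fix $P$ with $P\cB_nv\neq0$ satisfying \eqref{eq_few}.

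\emph{Step 2: a projection which does not split.} For $1\le j\le\mu$, let $e_j$ be the maximum of $e_P(S)$ over hermitian $S\in\cG_{4jk}$. As $4\mu k=n$, we have $1\le e_1\le\dots\le e_\mu<\mu$. So $e_j=e_{j+1}$ for some $j<\mu$. Let $S$ attain $e_j$. For every hermitian $S'\in\cG_{4k}$, \eqref{eq_refine} gives
\[
e_j=e_{j+1}\ \ge\ \sum_Ee_E(S'),
\]
where $E$ runs over the eigenprojections of the compression of $S$ to $\ran P$. The sum has exactly $e_j$ non-zero terms, so each of them equals $1$.

Fix one such $E$ with $E\cB_nv\ne0$. Then $EU$ lies in a single eigenspace of the compression of $S'$ to $\ran E$. Thus $\langle S'w,w'\rangle=0$ whenever $w,w'\in EU$ are orthogonal. For $G,G'\in\cG_k$, the real and imaginary parts of $G'^*G$ are hermitian elements of $\cG_{4k}$. We conclude that
\begin{equation}\label{eq_orth}
w,w'\in EU,\quad w\perp w'\qquad\Longrightarrow\qquad\cB_kw\perp\cB_kw'.
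\end{equation}

\emph{Step 3: the rank.} For large real $t$, the matrix $E$ is an eigenprojection of $P(S+tI)P$. Lemma \ref{lem_rules} gives $E\in\cG_{3n+7}\subseteq\cG_{4n}$, because $n\ge8$. Hence $EU\subseteq\cB_{m/2}u$. Let $w_1,\dots,w_r$ be an orthonormal basis of $EU$. The spaces $\cB_kw_i$ lie in $\cB_mu$, so \eqref{eq_orth} and \eqref{eq_stable} yield
\[
\beta(u,m)\ \ge\ \sum_{i=1}^r\beta(w_i,k)\ >\ \frac rD\,\beta(u,m).
\]
Therefore $\dim EU<D$. Choose $G\in\cG_n$ with $EGv\ne0$, and put $\Pi=G^*EG\in\cG_{6n}$. Then $\langle\Pi v,v\rangle>0$, and the rank bound holds because $G\cB_{m/8}u\subseteq U$.
\end{proof}

\subsection{Long products}

By Lemma \ref{lem_rules}, a product of $s$ elements of $\cG_n$ lies in $\cG_{sn}$. For factors of low rank we shall do much better. We begin with two auxiliary lemmas.

\begin{lemma}[Few distinct parameters]\label{lem_few}
Let $\sigma_1,\dots,\sigma_h:\C^p\to M_d(\C)$ be polynomial maps, where $h\le2^j$. The span of all products $\sigma_h(t_h)\cdots\sigma_1(t_1)$ is spanned by those in which $t_1,\dots,t_h$ take at most $1+2j\ell$ distinct values.
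\end{lemma}

\begin{proof}
We use induction on $j$; the case $h=1$ is trivial. Split the product into two blocks of length at most $2^{j-1}$, and put $k=1+2(j-1)\ell$. Let $\omega$ be a linear functional which does not vanish on all the products. By induction, we can identify variables within each block to get polynomial maps $f$ and $f'$, with $k$ arguments each, such that $\omega(f'f)$ is a non-zero polynomial in the $2k$ arguments. Unused arguments are allowed.

Now identify arguments of $f$ with arguments of $f'$ in disjoint pairs, using as many pairs as possible while the polynomial stays non-zero. Let $c$ denote the shared arguments, and let $\Delta$ arguments remain on each side. By maximality, $\omega(f'(c,\mathbf t')f(c,\mathbf t))$ vanishes whenever an entry of $\mathbf t$ equals an entry of $\mathbf t'$.

Take $c$ and $\tau_1,\dots,\tau_{2\Delta}\in\C^p$ generic. For $S\subseteq\{1,\dots,2\Delta\}$, let $\tau_S$ list the $\tau_i$ with $i\in S$ in order. If $|S|=|S'|=\Delta$, then $\omega(f'(c,\tau_{S'})f(c,\tau_S))\ne0$ exactly when $S'$ is the complement of $S$. So the matrices $f(c,\tau_S)$ are linearly independent, and
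\[
2^\Delta\le\binom{2\Delta}{\Delta}\le d^2 .
\]
Thus $\omega$ is non-zero on a product with at most $k+\Delta\le1+2j\ell$ distinct parameters.
\end{proof}

We shall twice use the following standard fact. Suppose that linear subspaces of a fixed finite-dimensional space are indexed by a dense Zariski open subset of an affine space, and that the family has a constructible graph. Then on a smaller dense open set their dimension is constant, and their reduced echelon basis is a rational function of the parameter. Indeed, that basis is a constructible function by Chevalley's theorem, and in characteristic zero a constructible function is generically rational.

Let $W\in M_m(\C)\otimes M_d(\C)$. For linear functionals $\zeta$ on $M_d(\C)$ and $\phi$ on $M_m(\C)$, write
\[
\zeta[W]=(\mathrm{id}\otimes\zeta)(W)\in M_m(\C),\qquad\phi[W]=(\phi\otimes\mathrm{id})(W)\in M_d(\C).
\]
Then $\zeta(\phi[W])=\phi(\zeta[W])$.

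\begin{lemma}[Rank gap]\label{lem_gap}
Let $\cF$ be a space of linear functionals on $M_d(\C)$ of dimension at most $\delta$. For all $Z$ in a dense Zariski open subset of $\cL_m$, each matrix $\zeta[Z^{-1}]$ with $\zeta\in\cF$ is either zero or of rank at least $m/\delta$.
\end{lemma}

\begin{proof}
Regard $Z$ as a function of $X=(X_0,\dots,X_g)$. Let $\cF(X)$ be the span of those $\zeta\in\cF$ for which $\rank\zeta[Z^{-1}]<m/\delta$. Every $\zeta\in\cF(X)$ is a sum of at most $\delta$ such functionals, so $\zeta[Z^{-1}]$ is singular.

The family $\cF(X)$ is constructible, and it is unchanged by simultaneous conjugation of $X$. Each member $\zeta_X$ of its reduced echelon basis is therefore an invariant rational function of $X$. Thus $X\mapsto\zeta_X[Z^{-1}]$ is an equivariant rational map with singular values. By Theorem \ref{thm_ap} it is zero. So for generic $X$ we have $\zeta[Z^{-1}]=0$ for all $\zeta\in\cF(X)$.
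\end{proof}

The next lemma is the central step. It halves the number of resolvents in a product, while the size of the resolvent grows only by an additive term.

\begin{lemma}[Halving]\label{lem_half}
Let $m>2D^6$, $h\le2^\ell$ and $r=1+2\ell^2$. Let $\Pi_0,\dots,\Pi_h\in M_d(\C)$ have rank at most $D$. Let $T_1,\dots,T_h\in\cG_n$ be such that each space $V_i=\operatorname{span}(T_i\cB_m\ran\Pi_{i-1})$ has dimension at most $D$. Put
\[
\Omega(z_1,\dots,z_h)=\Pi_hz_h\Pi_{h-1}\cdots\Pi_1z_1\Pi_0 .
\]
Suppose that $\Omega(z)\ne0$ for some invertible $Z\in\cL_m$ and some $z_i\in\cR(Z)+\cR(Z)T_i\cR(Z)$. Then $\Omega(z^+)\ne0$ for some invertible $Z^+\in\cL_{m+rn}$ and some $z_i^+\in\cR(Z^+)$.
\end{lemma}

\begin{proof}
Let $\cN_i=\{z:\Pi_iz\Pi_{i-1}=0\}$. The multilinear map $\Omega$ depends on $z_i$ only modulo $\cN_i$. Let $\cF_i$ be the annihilator of $\cN_i$, and let $\cF_i'$ be the annihilator of $\{z:\Pi_izV_i=0\}$. Both have dimension at most $D^2$, and neither depends on $Z$. The hypothesis on $Z$ is an open condition, so we may assume that $Z$ satisfies Lemma \ref{lem_gap} for every $\cF_i'$, with $\delta=D^2$. Put $R=Z^{-1}$, with blocks $R_{pq}$.

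Consider parameters $t=(Z',\xi,\eta,c)$, where $Z'\in\cL_n$ is invertible, $\xi,\eta\in\C^n$ and $c\in\C^m$. For $b\in\C^m$ set
\[
G_t=(\xi^T\otimes I)Z'^{-1}(\eta\otimes I),\qquad W_t(b)=R\,(bc^T\otimes G_t)\,R .
\]
Let $J_i(t)$ be the span of those $\zeta\in\cF_i$ for which the linear map $b\mapsto\zeta[W_t(b)]$ has rank less than $2D^2$. Let $\cC_i(t)\subseteq M_d(\C)$ be the common kernel of the functionals in $J_i(t)$. These families are constructible. After clearing denominators, we obtain a dense Zariski open set $O$ on which each $\cC_i(t)$ is spanned by the values of finitely many polynomial maps.

\emph{Step 1: the spaces $\cC_i(t)$ with $t\in O$ together span a space containing $\cR(Z)T_i\cR(Z)$.} Let $\zeta$ be a functional which vanishes on all of them. For $t\in O$ we have $\zeta\in J_i(t)$, so $\zeta$ is a sum of at most $D^2$ of the spanning functionals. Hence the map
\[
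b\longmapsto\zeta[R(bc^T\otimes G)R]
\]
has rank at most $2D^4$ when $G=G_t$. By continuity the same holds for all $G\in\cG_n$ and all $c$.

Take $G=T_i$, let $c$ be the $p$th standard basis vector, and keep only the $q$th column of the value. The resulting map is $b\mapsto\zeta'[R]\,b$, where $\zeta'(z)=\zeta(zT_iR_{pq})$. We have $\zeta'\in\cF_i'$, because $T_iR_{pq}\Pi_{i-1}$ has range in $V_i$. As $2D^4<m/D^2$, Lemma \ref{lem_gap} gives $\zeta'[R]=0$. This holds for all $p$ and $q$, so $\zeta$ vanishes on $\cR(Z)T_i\cR(Z)$.

\emph{Step 2: $r$ parameters are enough.} By Step 1 and multilinearity, there are polynomial maps $\sigma_i$ such that $\Omega(\sigma_1(t_1),\dots,\sigma_h(t_h))$ is not identically zero. Here each $\sigma_i$ is either a constant in $\cR(Z)$ or one of the maps spanning $\cC_i(t)$. Absorb the $\Pi_i$ into the factors and apply Lemma \ref{lem_few}. It shows that the polynomial stays non-zero after its variables are identified into at most $r$ classes. Since $O$ is dense, we obtain $t_1,\dots,t_r\in O$ and
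\begin{equation}\label{eq_z}
z_i\in\cR(Z)+\cC_i(t_1)+\dots+\cC_i(t_r)\qquad\text{with}\qquad\Omega(z)\ne0 .
\end{equation}

\emph{Step 3: one perturbation serves all positions.} For $\mathbf b=(b_1,\dots,b_r)\in(\C^m)^r$ put $W=\sum_jW_{t_j}(b_j)$. Let $\mathcal Y_i=\{\zeta[R]:\zeta\in\cF_i\}$, a space of dimension at most $D^2$.

Suppose that $\zeta\in\cF_i$ lies outside some $J_i(t_j)$. Then $\mathbf b\mapsto\zeta[W]$ has rank at least $2D^2$. So the condition $\zeta[W]\in\mathcal Y_i$ confines $\mathbf b$ to a subspace of codimension at least $D^2$. Up to scalars, such $\zeta$ form a set of dimension at most $D^2-1$. The union of these subspaces therefore has positive codimension, and we can fix $\mathbf b$ so that for every $i$
\begin{equation}\label{eq_b}
\zeta\in\cF_i,\quad\zeta[W]\in\mathcal Y_i\qquad\Longrightarrow\qquad\zeta\in J_i(t_1)\cap\dots\cap J_i(t_r).
\end{equation}
The functionals satisfying the left side of \eqref{eq_b} form the annihilator of the space $\cN_i+\{\phi[W]:\phi(\mathcal Y_i)=0\}$. Hence this space contains every $\cC_i(t_j)$. Moreover, $\phi(\mathcal Y_i)=0$ says precisely that $\phi[R]\in\cN_i$. So for the $z_i$ in \eqref{eq_z} there are functionals $\psi_i,\phi_i$ on $M_m(\C)$ with
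\begin{equation}\label{eq_cong}
z_i\equiv\psi_i[R]+\phi_i[W],\qquad\phi_i[R]\equiv0\pmod{\cN_i}.
\end{equation}

\emph{Step 4: the new resolvent.} Write $t_j=(Z'_j,\xi_j,\eta_j,c_j)$, and define
\[
Z^+=\begin{pmatrix}
Z&\eps b_1\xi_1^T\otimes I&\cdots&\eps b_r\xi_r^T\otimes I\\
\eta_1c_1^T\otimes I&Z'_1&&\\
\vdots&&\ddots&\\
\eta_rc_r^T\otimes I&&&Z'_r
\end{pmatrix}\in\cL_{m+rn}.
\]
For small $\eps$ this matrix is invertible, and the upper left corner of its inverse is
\[
R_\eps=\Big(Z-\eps\sum_jb_jc_j^T\otimes G_{t_j}\Big)^{-1}=R+\eps W+O(\eps^2).
\]
Put $z_i^+=\psi_i[R_\eps]+\eps^{-1}\phi_i[R_\eps]\in\cR(Z^+)$. By \eqref{eq_cong}, $z_i^+$ tends to $z_i$ modulo $\cN_i$ as $\eps\to0$. Hence $\Omega(z^+)\ne0$ for small $\eps\ne0$.
\end{proof}

\begin{prop}\label{prop_products}
Let $\cT\subseteq\cG_n$, let $u\ne0$, and let $N\ge3D^6+3\ell^3n$. Suppose that $\dim T\cB_{3N}u\le D$ for all $T\in\cT$. Then the smallest $\cT$-invariant subspace containing $u$ lies in $\cB_Nu$.
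\end{prop}

\begin{proof}
Let $U=\cB_Nu$, and let $\pi$ be the projection onto $U$. Put $r=1+2\ell^2$ and $N_j=N-jrn$ for $0\le j\le\ell$, so that $N_j>2D^6$. We prove the following statement by induction on $j$.

\medskip\noindent
$(C_j)$\quad If $Z\in\cL_{N_j}$ is invertible, $s\le2^j$, $G_i\in\cR(Z)$ and $T_i\in\cT$, then $G_sT_{s-1}G_{s-1}\cdots T_1G_1u\in U$.
\medskip

Statement $(C_0)$ holds by the definition of $\cB_N$. Assume $(C_j)$, and suppose that $(C_{j+1})$ fails. Take a counterexample with $s$ minimal, and choose $w\perp U$ not orthogonal to the offending vector. Let $h=\lceil s/2\rceil\le2^j$, and put
\[
\Pi_0=uu^*,\qquad\Pi_i=T_{2i}\pi\quad(0<i<h),\qquad\Pi_h=ww^*,\qquad z_i=G_{2i}T_{2i-1}G_{2i-1}.
\]
If $s$ is odd, take instead $z_h=G_s$, and put $T_s=0$. By the minimality of $s$, each inserted $\pi$ acts on a vector of $U$. So $\Omega(z)\ne0$.

Each $\Pi_i$ has rank at most $D$. For $1\le i\le h$ the range of $\Pi_{i-1}$ lies in $\cB_{N+n}u$, so $\cB_{N_{j+1}}\ran\Pi_{i-1}\subseteq\cB_{3N}u$. Lemma \ref{lem_half} therefore applies with $m=N_{j+1}$ and with $T_1,T_3,\dots$ as the middle factors. It gives an invertible $Z^+\in\cL_{N_j}$ and $z_i^+\in\cR(Z^+)$ such that
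\[
w^*z_h^+\,T_{2h-2}\pi\,z_{h-1}^+\cdots T_2\pi\,z_1^+u\ne0 .
\]
By $(C_j)$ we may delete the factors $\pi$ one at a time, starting from the right. By $(C_j)$ once more, the vector to which $w^*$ is applied lies in $U$. This contradicts $w\perp U$.

Now apply $(C_\ell)$ with $Z=I$. Every product of at most $2^\ell-1\ge d-1$ elements of $\cT$ sends $u$ into $U$. These vectors span the smallest invariant subspace containing $u$.
\end{proof}

\subsection{From the resolvent to simple eigenvalues}\label{sub_proofs}

\begin{proof}[Proof of Theorem \ref{thm_resolvent}]
Let $\kappa=2^a$ be the least power of two with $\kappa\ge2^{11}\ell^3$, and take
\[
x=\lceil\ell^{1/3}a^{2/3}\rceil,\qquad y=\lceil\ell^{2/3}a^{1/3}\rceil .
\]
Let $(u,m)$ be the stable pair from Lemma \ref{lem_stable}. Put $n=m/\kappa$ and $N=m/32$. Since $a=O(\log \ell)$, we have $a=O(x)$ and $x=O(y)$, and so
\[
\log_2N\ \le\ 2+a+x+6y+\frac{\ell a}{x}+\frac{\ell(2+a+x)}{y}\ =\ O(\ell^{2/3}a^{1/3}).
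\]
This is the required bound on $N$.

Let $\mathcal P$ be the set of hermitian $\Pi\in\cG_{6n}$ with $\dim\Pi\cB_{m/8}u\le D$. Let $\cT$ consist of the matrices $\Pi$ and $\Pi A_i$ with $\Pi\in\mathcal P$. Then $\cT\subseteq\cG_{7n}$. Both $3D^6$ and $3\ell^3\cdot7n$ are at most $m/64$, so their sum is at most $N$.

Suppose that $v\ne0$ satisfies
\begin{equation}\label{eq_v}
\cB_{m/8}v\subseteq\cB_{m/8}u .
\end{equation}
As $3N+2\le m/8$, we have $\dim T\cB_{3N}v\le D$ for all $T\in\cT$. By Proposition \ref{prop_products}, the smallest $\cT$-invariant subspace $V$ containing $v$ lies in $\cB_Nv$.

Let $Q$ be the projection onto $V^\perp$. It commutes with each $\Pi\in\mathcal P$, because $\Pi$ is hermitian. For $w\in V$ we get $\Pi QA_iw=Q\Pi A_iw=0$. Also $QA_iw\in A_iV+V\subseteq\cB_{N+2}v\subseteq\cB_{m/8}u$. Proposition \ref{prop_lowrank} now forces $QA_iw=0$. So $V$ is invariant under every $A_i$, and irreducibility gives $\cB_Nv=\C^d$.

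Condition \eqref{eq_v} holds for $v=u$. Hence $\cB_{m/8}u=\C^d$, and then \eqref{eq_v} holds for every $v$. So for all non-zero $v,w$ there is an invertible $Z\in\cL_N$ with $(I\otimes w^*)Z^{-1}(I\otimes v)\ne0$. After a small perturbation, the coefficient $X_0$ of $Z$ is invertible. Then $Z^{-1}=(I-L(X))^{-1}(X_0^{-1}\otimes I)$ for some tuple $X$ of size $N$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Call a $d\times d$ matrix \emph{admissible of size $m$} if it equals
\[
C^*(I-L(X))^{-1}C,\qquad C=\sum c_i\otimes A_i,\quad c_i\in\C^m,
\]
where $X$ is hermitian of size $m$ and $I-L(X)$ is positive definite. Positive multiples of admissible matrices are admissible of the same size. Sums are admissible too, and the sizes add.

Let $N$ be as in Theorem \ref{thm_resolvent}, and let $v,w$ be orthonormal. The $A_i$ have no common kernel, so some real linear combination $A$ of them has $Av\ne0$ and $Aw\ne0$. Hermitian tuples near $0$ are Zariski dense. Theorem \ref{thm_resolvent} therefore gives such a tuple $X$, and a vector $\xi\in\C^N$, with
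\[
(\xi\otimes Aw)^*(I-L(X))^{-1}(\xi\otimes Av)\ne0 .
\]
Taking $C=\xi\otimes A$, we see that on any subspace of dimension at least $2$, some admissible matrix of size $N$ has a non-scalar compression.

Start from a non-zero $A_i^2$, which is admissible of size $1$ and has a positive eigenvalue. Suppose that an admissible $S$ has a positive eigenvalue of multiplicity $e\ge2$. Choose $S'$ admissible of size $N$ with a non-scalar compression to this eigenspace. By Lemma \ref{lem_pert}, $S+\eps S'$ has a positive eigenvalue of multiplicity at most $e/2$ for small $\eps>0$. After at most $\ell$ steps and a rescaling, we reach an admissible $S=C^*(I-L(X))^{-1}C$ of size at most $\ell N+1$ which has $1$ as a simple eigenvalue. Put
\[
X_i'=\begin{pmatrix}0&c_i^*\\c_i&X_i\end{pmatrix},\qquad\text{so that}\qquad
I-L(X')=\begin{pmatrix}I&-C^*\\-C&I-L(X)\end{pmatrix}.
\]
The kernel of $I-L(X')$ is isomorphic to $\ker(I-S)$. Hence $\nu(L)\le\ell N+2$, which is within the stated bound for a suitable $c$.

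Finally let $n\ge\nu(L)$. Factor $\det(tI-L(X))$ into irreducible polynomials in $t$ and the entries of $X$, each monic in $t$. Padding with zeros gives a tuple of size $n$ with a simple non-zero eigenvalue. So some factor $p\ne t$ has multiplicity one. For $X$ outside a proper algebraic set, and thus for almost every hermitian $X$, all roots of $p(t,X)$ are simple non-zero eigenvalues of $L(X)$.

The connected group $GL_n(\C)$ permutes the factors by conjugation, so it fixes $p$. Therefore $p(L(X),X)$ is a $d\times d$ matrix over the division algebra of Theorem \ref{thm_ap}. By Gaussian elimination, its generic nullity is a multiple of $n$. That nullity is $\deg_tp$, so $\deg_tp\ge n$.
\end{proof}

\section{Quantisation of Lawrence's and Laffey's counterexamples}\label{sec_known}

\begin{proof}[Proof of Theorem \ref{thm_two}]
Let $k_i$ be the distinct eigenvalues of $K$, with eigenspaces $V_i$. It suffices to show that $\det(tI-X\otimes H-Y\otimes K)$ is squarefree at size $2$. Suppose that $p^2$ divides it, where $p$ is irreducible and monic in $t$. As above, $p$ is invariant under conjugation of $(X,Y)$. At $X=0$ and $Y=\diag(y_1,y_2)$ we therefore have
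\begin{equation}\label{eq_p}
p=\prod_{i\in S}(t-k_iy_1)(t-k_iy_2),
\end{equation}
where $S$ is a non-empty set of indices with $\dim V_i=2$.

Fix $i\in S$ and $j\ne i$, write $C=H_{ij}$, and take
\[
X=\eps\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Y=\diag\Big(\frac1{k_i},\frac{1+\eps}{k_j}\Big).
\]
By Lemma \ref{lem_pert}, the eigenvalues near $1$ are $1+\eps\sigma+O(\eps^2)$, where $\sigma$ runs over the eigenvalues of $M=\left(\begin{smallmatrix}0&C\\C^*&I\end{smallmatrix}\right)$ on $V_i\oplus V_j$. Each root of $p$ near $1$ accounts for at least two of them.

Case 1: $j\notin S$. By \eqref{eq_p}, $p$ has exactly one root near $1$. It is an analytic function of $(X,Y)$. For $Y$ as above it equals $1$ when $X=0$, and conjugation by $\diag(1,-1)$ shows that it is unchanged when our $X$ is replaced by $-X$. So this root is $1+O(\eps^2)$, and $\dim\ker M\ge2$. Since $\ker M\cong\ker CC^*$, we get $C=0$.

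Case 2: $j\in S$. Now $p$ has two roots near $1$, so every eigenvalue of $M$ has even multiplicity. These eigenvalues are $\frac12(1\pm\sqrt{1+4s})$, where $s$ runs over the two eigenvalues of $CC^*$. Hence $CC^*$ is scalar.

By Case 1, $\bigoplus_{i\in S}V_i$ is invariant under $H$ and $K$, so $S$ contains every index. Case 2 then contradicts the hypothesis.
\end{proof}

Lawrence's pair $(H_{(b)},K)$ is irreducible for every $b\ne0$ \cite[Theorem 2]{lawrence}, and so is Laffey's pair \cite{laffey}. In both, $K$ is invertible and its eigenvalues are double. The blocks $H_{12}$ are respectively
\[
\begin{pmatrix}-2b&-2\\0&-2b\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}12&18\\-6&-12\end{pmatrix}.
\]
In each block the rows have different lengths, so Theorem \ref{thm_two} applies. For Lawrence's family we thus get a completely simple spectrum for every $b\ne0$, in place of six simple eigenvalues for almost every $b$. Our $X$ and $Y$ are generic, whereas those in \cite{lawrence} are explicit.

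\section{Final remarks on quantisation}

Theorem \ref{thm_main} cannot be strengthened to make the whole spectrum simple. Index the coordinates by $0,\dots,d-1$, and take $A_j=E_{0j}+E_{j0}$ for $1\le j<d$ together with $A_d=I-E_{00}$. This pencil is irreducible. If $X_d\xi=\lambda\xi$ and $\sum_{j<d}c_jX_j\xi=0$, then $\xi\otimes(0,c_1,\dots,c_{d-1})$ lies in the $\lambda$-eigenspace of $L(X)$. So at size $n$ there is always an eigenvalue of multiplicity at least $d-1-n$.

We have not found the exact growth of the largest $\nu(L)$ among pencils of order at most $d$. It lies between $(2-o(1))\log_2d$ and $\exp((\log d)^{2/3+o(1)})$, and we expect the lower bound to have the right order. Klep and Vol\v ci\v c also proved a version of their theorem for non-hermitian coefficients \cite[Corollary 5.6]{kv}. Proposition \ref{prop_products} makes no use of adjoints, but Proposition \ref{prop_lowrank} does, and we do not know whether a subpolynomial bound holds in that generality.

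\end{document}
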